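# A Waveform-Independent Limit for Diffuse Radar Imaging, Attained for Overspread Rectangular Targets Exactly at Integer Spread

Claude

*Autonomous unpublished manuscript*

Abstract—**The scattering function of a diffuse target is estimated from echoes in white Gaussian noise. The waveform is constrained only by its energy, which tends to infinity. For bounded Sobolev classes on a delay–Doppler region of area $A$, with squared error measured away from the boundary, no waveform can beat Pinsker's bound at an explicit noise level proportional to $\max(1,A)$. This holds even with adaptation between independent looks. A single echo attains the bound, constant included, when the region packs or multiply tiles the plane along a lattice of unit density. For a rectangle, the bound is attained if and only if $A\le 1$ or $A$ is an integer. For a convex region with $A\ge1$ and a curved boundary arc, it is never attained. Companion bounds are proved for the worst-pixel error of nonadaptive designs over Hölder classes with a Lipschitz envelope.**

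Index Terms—**Radar imaging, scattering function, overspread targets, waveform design, ambiguity function, minimax estimation, tiling.**

## I. Introduction

A ROUGH target illuminated by a waveform $s$ returns a superposition of delayed and Doppler-shifted copies of $s$ with uncorrelated Gaussian weights. The variance of the weights is the *scattering function* $S$, which serves as the image of the target. The area $A$ of its support $U$ is the *spread factor*, and the target is *overspread* if $A>1$.

Moulin, O'Sullivan, and Snyder [15] estimated $S$ by maximum likelihood over a sieve of splines and derived the resolution that balances bias against variance. They take the waveform as given. Their Condition C requires its squared ambiguity function to act as an approximate identity on $U$. The volume bound of Price and Hofstetter [20] excludes such an ambiguity function for an overspread rectangle. We drop the condition and ask how good an image can be obtained with a given energy when both the waveform and the estimator are free.

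Area one is the known threshold for stably identifying the reflectivity itself [3], [9], [11], [17]. The scattering function remains identifiable beyond it. Its estimation was studied by Gaarder [6], and unbiased estimators and variance bounds for particular sounding signals appear in [1], [16], [18]. In practice, overspread targets are imaged with alternating codes [12] or long pseudorandom codes [8].

For estimating a single amplitude, it is classical that there is a best signal-to-noise ratio per mode [21]. A recent bound of this kind, valid for all waveforms and for discrete scatterers, is in [2]. Minimax rates for speckle imaging with a random measurement matrix are studied in [22]. We know of no published work that identifies the best constant over all waveforms for a whole image.

Let $\rho$ be the transmitted energy divided by the noise spectral height. Suppose that $0\le S\le\sigma$ on $U$ and that $S$ lies in a Sobolev ball of integer order $q\ge2$. We prove the following about the integrated squared error on compact subsets of $U$, as $\rho\to\infty$.

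1) No radar does better than an observer who sees $S$ directly in white noise of level
$$\frac{4\sigma\max(1,A)}{\rho}.\tag{1.1}$$

2) One echo attains (1.1) if $U$ packs or multiply tiles along a lattice of unit density. The receiver needs only the squared outputs of matched filters.

3) An overspread rectangle attains (1.1) if and only if its area is an integer. For other areas the required energy is strictly larger, by a factor of at most $1+3/(8A^2)$.

For the worst-pixel error over Hölder classes of order below one with a Lipschitz envelope $S_0$, the lower bound for nonadaptive designs has level $4\max(\sup S_0,\int S_0)/\rho$. It is attained under analogous packing or tiling conditions.

The target is held fixed throughout, and duration, bandwidth, and peak power are unrestricted. We do not find the exact constant at noninteger spread.

The passage from a noise level to a minimax constant follows Pinsker [19] and Korostelev [10] (see also [4]). Pulse trains localized in the Zak domain are well known [14], as is the staggering of pulse trains to resolve ambiguities. Our contribution is to show that a staggered design meets a converse valid for all waveforms, and to determine what equality forces.

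Section II sets up the model. Section III proves the information inequality, and Section IV constructs the waveforms. The minimax results are in Section V and the integer condition is in Section VI. The longer proofs are in the Appendix.

## II. Model

For $u=(\tau,\nu)\in\mathbb R^2$ write $s_u(t)=\pi(u)s(t)=e^{2\pi i\nu t}s(t-\tau)$. A *look* with waveform $s\in L^2(\mathbb R)$ yields
$$r(t)=\int z(u)s_u(t)\,du+n(t),\qquad E[z(u)z^*(v)]=S(u)\delta(u-v).\tag{2.1}$$
The processes $z$ and $n$ are independent, circular, and Gaussian, and $n$ is white with unit spectral height. The function $S$ is bounded and vanishes outside the disc $B_R=\{|u|\le R\}$, where $R\ge1$. This is the continuous-time model of [15], up to a phase that can be absorbed in $z$.

For integrable $f$ define
$$T_f=\int f(u)\,\langle\,\cdot\,,s_u\rangle s_u\,du .$$
The covariance of $r$ is $K=I+T_S$, and $\operatorname{tr}T_f=\|s\|^2\int f$. The Fisher information in a real direction $f$ is
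$$\mathcal I_S(f)=\operatorname{tr}(K^{-1}T_f)^2=\iint f(u)f(v)\kappa_S(u,v)\,du\,dv,\qquad \kappa_S(u,v)=|\langle K^{-1}s_u,s_v\rangle|^2.\tag{2.2}$$
It decreases when $S$ increases, because $K^{-1}$ does.

A *design* consists of finitely many looks, with independent copies of $z$ and $n$, and total energy $\sum\|s^{(i)}\|^2\le\rho$. It is *adaptive* if each waveform may depend on the earlier echoes. Its information is the expected sum of (2.2) over the looks.

A lattice $\Lambda\subset\mathbb R^2$ is *unimodular* if its fundamental cell has area one. We write $\Delta_\Lambda=\sum_{\lambda\in\Lambda}\delta_\lambda$ and $f_\Lambda=f*\Delta_\Lambda$. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ are the trace, Hilbert–Schmidt, and operator norms.

## III. An Information Inequality for All Waveforms

### A. Cross-Ambiguity Functions

The kernel $\kappa_S$ involves the mismatched filters $K^{-1}s_u$. We therefore need a volume inequality that holds for an arbitrary filter.

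*Lemma 1:* For $g,s\in L^2(\mathbb R)$ and $t\ge1$,
$$\int e^{-\pi t|v|^2}|\langle g,s_v\rangle|^2dv\le\int p_t(v)\,|\langle g,s_v\rangle|^2dv,\qquad p_t(v):=t^{-1}e^{-\pi|v|^2/t}.$$

*Proof:* Let $M(a)=\int e^{-\pi a|v|^2}|\langle g,s_v\rangle|^2dv$. Integration over the Doppler variable gives
$$\sqrt a\,M(a)=\iiint g(t_1)s(t_2-\tau)\,\overline{g(t_2)s(t_1-\tau)}\;e^{-\pi a\tau^2-\pi(t_1-t_2)^2/a}\,dt_1\,dt_2\,d\tau .$$
Substitute $t_1=c/2+y_1$, $t_2=c/2+y_2$, and $\tau=y_1+y_2$. The Jacobian has modulus one, and the exponent becomes
$$-\pi(a+a^{-1})(y_1^2+y_2^2)+2\pi(a^{-1}-a)y_1y_2 .$$
Expanding the exponential of the last term, we obtain
$$\sqrt a\,M(a)=\sum_{n\ge0}\frac{[2\pi(a^{-1}-a)]^n}{n!}\int\Big|\int y^ng(c/2+y)s(c/2-y)e^{-\pi(a+a^{-1})y^2}dy\Big|^2dc .$$
The expansion converges absolutely since $|a^{-1}-a|<a+a^{-1}$. For $a=1/t$ all terms are nonnegative. For $a=t$ the terms are the same, except that the odd ones change sign. Hence $\sqrt t\,M(t)\le M(1/t)/\sqrt t$. □

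### B. Information Near the Diagonal

*Theorem 1:* For every waveform of energy $\rho$, every bounded $S\ge0$ vanishing outside $B_R$, every $v\in\mathbb R^2$, and every $0<\delta\le1$,
$$\int S(u)\kappa_S(u,v)\,du\le\frac\rho4,\tag{3.1}$$
$$\iint_{|u-v|\le\delta}S(u)\kappa_S(u,v)\,du\,dv\le\frac\rho4\,e^{\pi\delta}\big(1+\pi R\sqrt\delta+\pi R^2\delta\big).\tag{3.2}$$

*Proof:* Put $Y=4T_S(I+T_S)^{-2}$, so that $0\le Y\le I$. The left side of (3.1) equals $\frac14\langle Ys_v,s_v\rangle$, which proves (3.1).

Now let $t=1/\delta$ and $p_t^*(v)=\sup_{|u|\le R}p_t(v-u)$. For $|u|\le R$, Lemma 1 with $g=\pi(u)^*K^{-1}s_u$ gives
$$\int_{|v-u|\le\delta}\kappa_S(u,v)\,dv\le e^{\pi\delta}\int p_t^*(v)\kappa_S(u,v)\,dv .$$
Multiply by $S(u)$ and integrate:
$$\iint_{|u-v|\le\delta}S(u)\kappa_S(u,v)\,du\,dv\le\frac{e^{\pi\delta}}4\int p_t^*(v)\langle Ys_v,s_v\rangle\,dv.\tag{3.3}$$
Finally, $\int p_t^*=1+\pi R\sqrt\delta+\pi R^2\delta$. □

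Integrating (3.1) over $U$ allows a total of $\rho A/4$. By (3.2), only about $\rho/4$ of this can lie near the diagonal, where the information about fine detail resides.

*Definition 1:* The *clear area* of a bounded open set $U$ is
$$c(U)=\lim_{\delta\downarrow0}\ \sup_{s\ne0}\frac{F_\delta(s)}{\|s\|^2},\qquad F_\delta(s):=4\iint_{u,v\in U,\ |u-v|\le\delta}\kappa_{1_U}(u,v)\,du\,dv .$$

Theorem 1 gives
$$c(U)\le\min(1,|U|).\tag{3.4}$$

## IV. Staggered Lattice Waveforms

### A. A Single Train

Given $\zeta>0$, fix a real $\gamma\in C_c^\infty(\mathbb R^2)$ with
$$\int\gamma^2=1,\qquad \sup|\hat\gamma|^2\le1+\zeta,\qquad b:=\int|\hat\gamma|^4\ge1-\zeta .$$
To obtain it, smooth the indicator of a disc of area one, take the inverse Fourier transform, cut it off far from the origin, and normalize. Let $R_\gamma$ be the autocorrelation of $\gamma$, so that $\int R_\gamma^2=b$.

*Lemma 2:* For each unimodular $\Lambda$ and all small $w>0$ there is a unit vector $g$ with the following property, uniformly for $u$ in bounded sets. The product $\langle g,g_u\rangle$ vanishes unless $u=\lambda+v$ with $\lambda\in\Lambda$ and $|v|\le Cw$. In that case
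$$\langle g,g_{\lambda+v}\rangle=c_\lambda R_\gamma(v/w)+O(w),\qquad |c_\lambda|=1,\quad c_0=1 .$$

*Proof:* First let $\Lambda=\mathbb Z^2$. The Zak transform $Zg(y)=\sum_kg(y_1+k)e^{-2\pi iky_2}$ is unitary onto $L^2([-\frac12,\frac12]^2)$. It satisfies
$$Zg(y+\lambda)=e^{2\pi i\lambda_1y_2}Zg(y),\qquad Zg_u(y)=e^{2\pi iu_2y_1}Zg(y-u).$$
Define $g$ by $Zg(y)=w^{-1}\gamma(y/w)$ on the square. The integrand of $\langle Zg,Zg_u\rangle$ vanishes unless $y=O(w)$ and $u=\lambda+O(w)$. Both phases are then $1+O(w)$.

If $\Lambda=M\mathbb Z^2$ with $\det M=1$, there is a metaplectic unitary $\mathcal M$ with $\mathcal M\pi(u)\mathcal M^*=e^{iQ(u)}\pi(Mu)$ for a real quadratic form $Q$ [5]. Apply it to the vector constructed from $\gamma\circ M$. □

### B. Removal of Aliases

Such a train measures the periodization $S_\Lambda$. On a bounded set, finitely many periodizations determine $S$.

*Lemma 3:* There are unimodular lattices $\Lambda'_1,\dots,\Lambda'_{p_0}$ and finitely supported real measures $\beta_p$ on $B_{1/7}$ such that $\sum_p\beta_p*\Delta_{\Lambda'_p}=\delta_0$ on $B_{6R}$.

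*Proof:* Let $\epsilon=1/(7Rp_0)$ and $\Lambda'_p=p\epsilon\mathbb Z\times(p\epsilon)^{-1}\mathbb Z$. Let $\beta_p$ be supported on $\{(j\epsilon,0):0\le j<p\}$. Inside $B_{6R}$, the measure $\beta_p*\Delta_{\Lambda'_p}$ is an arbitrary $p$-periodic sequence of weights on the points $(j\epsilon,0)$ with $|j|\le42R^2p_0$.

These sequences include $e^{2\pi ij\theta}$ for every fraction $\theta\in[0,1)$ with denominator at most $p_0$. The number of such fractions grows quadratically, so it exceeds $84R^2p_0+1$ for large $p_0$. By the Vandermonde determinant, the exponentials then span all sequences on this range. Represent $\delta_0$ and take real parts. □

### C. The Estimator

*Proposition 1:* Let $S_0\ge0$ be bounded and vanish outside $B_R$. Let $\Sigma$ be an $L^1$-precompact family of functions with $0\le S\le S_0$. Fix a unimodular $\Lambda$ and numbers $x,\eta>0$, and put
$$m^\eta(u)=\sum_{\lambda\in\Lambda}\ \sup_{|v|\le\eta}S_0(u+\lambda+v).$$
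For each large $\rho$ there are a single waveform of energy $\rho$ and a probability density $k$, supported within $O(\rho^{-1/2})$ of the origin, with the following property.

Let $\phi$ be real, bounded, and compactly supported. Let $\phi_h=h^{-2}\phi(\cdot/h)$, where $h\to0$ and $\rho h^2\to\infty$. Then there are estimates $\hat S(u)$ such that, uniformly over $u\in B_R$ and $S\in\Sigma$,
$$E\hat S(u)=(S*k*\phi_h)(u)+O(\rho^{-1/2}),\tag{4.1}$$
$$\operatorname{Var}\hat S(u)\le\Big[\frac{(1+xm^\eta(u))^2}{x}+\eta\Big]\frac{\int\phi^2}{\rho h^2}.\tag{4.2}$$
Moreover, $\hat S(u)-E\hat S(u)$ is distributed as $\sum a_i(X_i-1)$, with independent standard exponential variables $X_i$ and $\max|a_i|=O(1/(\rho h^2))$.

*Proof:* We first use independent looks and then merge them.

*One look.* Transmit $s=\sqrt{\rho_0}\,g$, with $g$ from Lemma 2 for a lattice $\Lambda'$ and with $w=\sqrt{x/\rho_0}$. For real $f$ supported in $B_{5R}$, define
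$$Q(f)=\frac1{bx\rho_0}\int f(v)\big(|\langle r,s_v\rangle|^2-\rho_0\big)\,dv,\qquad k(v)=\frac{R_\gamma(v/w)^2}{bw^2}.$$
On bounded sets, $|\langle s,s_v\rangle|^2/(bx\rho_0)$ differs from $k*\Delta_{\Lambda'}$ by $O(w)$ in $L^1$. Therefore
$$EQ(f)=\int f\cdot(S*k*\Delta_{\Lambda'})+O\Big(w\int|f|\Big).\tag{4.3}$$

Let $B$ be a small disc. The norm of $T_{1_B}$ does not depend on the center of $B$, so we center it at the origin. That norm equals the norm of the Gram operator on $L^2(B)$. The Gram kernel is $\rho_0[R_\gamma((u-v)/w)+O(w)]$ for $|u-v|\le Cw$ and zero elsewhere. Hence
$$\|T_{1_B}\|\le x(1+\zeta+O(w)).\tag{4.4}$$
Covering $B_{5R}$ by small discs shows that $\|K\|\le C$ and $\|T_f\|\le C\sup|f|$. Consequently
$$\operatorname{Var}Q(f)\le\frac{\|K\|^2\operatorname{tr}T_f^2}{(bx\rho_0)^2}\le\frac C{\rho_0}\int f^2,\tag{4.5}$$
and the coefficients $a_i$ of this Gaussian quadratic form are $O(\sup|f|/\rho_0)$.

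Suppose now that $f$ is supported within $O(h)$ of $u$. Only the main lobe contributes to $\operatorname{tr}T_f^2$, which is therefore at most $(1+O(w))bx\rho_0\int f^2$. Only scatterers within $O(h+w)$ of $u+\Lambda'$ affect $Q(f)$, so $S$ may be restricted to that set when bounding $\|K\|$. If $\Lambda'$ is a rotation of $\Lambda$ by an angle below $\eta/(6R)$, then (4.4) gives
$$\operatorname{Var}Q(f)\le(1+O(\zeta)+o(1))\,\frac{(1+xm^\eta(u))^2}{x\rho_0}\int f^2.\tag{4.6}$$

*Staggering.* Choose $J$ such rotations $\Lambda_1,\dots,\Lambda_J$, no two of which share a nonzero point. Use one look for each of them and $\lceil\sqrt J\rceil$ looks for each lattice of Lemma 3. Give every look the energy $\rho_0=\rho/(J+p_0\lceil\sqrt J\rceil)$, so that all looks have the same $k$. Put
$$\alpha=\frac1J\sum_{j=1}^J\ \sum_{\lambda\in\Lambda_j,\ 0<|\lambda|\le3R}\delta_\lambda .$$
The squared weights of $\alpha$ sum to $O(1/J)$. Writing $\bar Q'_p$ for the average over the looks that use $\Lambda'_p$, define
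$$\hat S(u)=\frac1J\sum_jQ_j\big(\phi_h(u-\cdot)\big)-\sum_p\bar Q'_p\big((\phi_h*\alpha*\beta_p)(u-\cdot)\big).$$

Let $H=S*k*\phi_h$, which is supported in $B_{2R}$. By (4.3), the first sum has mean $H(u)+(H*\alpha)(u)+O(w)$. By Lemma 3, the second has mean $(H*\alpha)(u)+O(w)$. This proves (4.1).

For small $h$, the translates of $\phi_h$ in $\phi_h*\alpha*\beta_p$ have disjoint supports. By (4.5), the second sum then has variance at most
$$\frac{C\int\phi_h^2}{J^{3/2}\rho_0}\le \frac{C'\int\phi_h^2}{J^{1/2}\rho},$$
with $C'$ independent of $J$. The first sum is controlled by (4.6), and $J\rho_0/\rho\to1$ as $J\to\infty$. Taking $\zeta$ small and then $J$ large proves (4.2), with $\eta/2$ in place of the additive term $\eta$.

*Merging.* Transmit $\sum_i\pi(d_i)s^{(i)}$, where $d_i=(iD,0)$. Let $G_i:L^2(B_{5R})\to L^2(\mathbb R)$ map $f$ to $\int f(u)s^{(i)}_u\,du$. Use the matched-filter outputs $G_i^*\pi(d_i)^*r$ in place of those from the separate looks. Their cross-covariances are
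$$G_{ij}+\sum_{l,l'}G_{il}\,[Se_l\bar e_{l'}]\,G_{l'j},\qquad G_{ij}=G_i^*\pi(d_j-d_i)G_j .$$
Here the bracket denotes a multiplication operator, and $e_l$ is the character defined by $\pi(u)\pi(d_l)=e_l(u)\pi(d_l)\pi(u)$.

Let $D\to\infty$ with $\rho$ fixed. For distinct indices, the shifts and the multiplication operators tend weakly to zero. For the latter this is the Riemann–Lebesgue lemma, and it is uniform over $\Sigma$ by precompactness. Since the $G_i$ are Hilbert–Schmidt, the joint covariance converges in trace norm to that of independent looks. The energy converges to $\rho$.

The means, variances, and coefficients of our quadratic forms are continuous in this norm. It remains to normalize the energy and take $D$ large enough. □

## V. Minimax Accuracy and Optimal Resolution

### A. Integrated Error

Let $U\subset B_R$ be open, with area $A>0$ and a boundary of measure zero. For an integer $q\ge2$ and numbers $\sigma,L>0$, consider
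$$\Sigma_q=\Big\{S:\ 0\le S\le\sigma1_U,\ \int_U|\nabla^qS|^2\le L^2\Big\}.$$
Here $|\nabla^qS|^2$ is summed over all ordered $q$-tuples of derivatives.

Let $\ell(\xi)=(1-|\xi|^q)_+$. For $V>0$, define the bandwidth $\Omega$ and Pinsker's risk $\mathcal P(V)$ by
$$(2\pi\Omega)^{2q}\,V\Omega^2\!\int\ell(1-\ell)=L^2,\tag{5.1}$$
$$\mathcal P(V)=V\Omega^2\!\int\ell=\big((q+1)L^2\big)^{\frac1{q+1}}\Big(\frac{qV}{4\pi(q+2)}\Big)^{\frac q{q+1}}.\tag{5.2}$$
In a white-noise model, $V$ is the noise level multiplied by the area.

*Definition 2:* For a compact $U_0\subset U$, define $\Gamma(\rho,U_0)$ by
$$\inf_{\text{designs}}\ \inf_{\hat S}\ \sup_{S\in\Sigma_q}E\int_{U_0}(\hat S-S)^2=\mathcal P\Big(\frac{4\sigma A\,\Gamma(\rho,U_0)}\rho\Big).$$
Let $\Gamma_-=\sup_{U_0}\liminf_{\rho\to\infty}\Gamma(\rho,U_0)$ when all adaptive designs are allowed. Let $\Gamma_+=\sup_{U_0}\limsup_{\rho\to\infty}\Gamma(\rho,U_0)$ when only one look is allowed.

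Clearly $\Gamma_-\le\Gamma_+$. The energy needed for a given accuracy is proportional to $\Gamma$.

*Theorem 2:* Let $m_\Lambda=(1_U)_\Lambda$, and let $\langle\cdot\rangle_U$ denote the average over $U$. Then
$$\max(1,A)\le\frac A{c(U)}\le\Gamma_-\le\Gamma_+\le\inf_{\Lambda\text{ unimodular}}\frac{\langle m_\Lambda\rangle_U+\langle m_\Lambda^2\rangle_U^{1/2}}2 .\tag{5.3}$$

*Proof:* See Appendix A.

*Corollary:* Suppose that, for some unimodular $\Lambda$, either $m_\Lambda\le1$ almost everywhere (packing) or $m_\Lambda$ is constant almost everywhere (multiple tiling). Then
$$\Gamma_-=\Gamma_+=\max(1,A).$$
Along the dilates of any fixed $U$ as above, $\Gamma_\pm/A\to1$ as $A\to\infty$.

*Proof:* On $U$ we have $m_\Lambda=1$ in the first case and $m_\Lambda=A$ in the second. For dilates, $m_{\mathbb Z^2}/A\to1$ uniformly, since $1_U$ is Riemann integrable. □

In the packing and tiling cases, adaptation and multiple looks bring no first-order gain. The optimal linear resolution is $1/\Omega$, with $\Omega$ given by (5.1) at $V=4\sigma A\max(1,A)/\rho$. The exponent $q/(q+1)$ agrees with that of [15] in two dimensions.

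### B. Worst-Pixel Error

Let $0<\beta<1$. Let $S_0\ge0$ be a nonzero, compactly supported Lipschitz function whose $\beta$-Hölder constant is at most $L$. Let $\Sigma^\beta$ consist of the functions on $\mathbb R^2$ with $0\le S\le S_0$ and $|S(u)-S(v)|\le L|u-v|^\beta$. Define $\Gamma_\infty(\rho)$ by
$$\inf_{\text{nonadaptive designs}}\ \inf_{\hat S}\ \sup_{S\in\Sigma^\beta}E\sup_u|\hat S(u)-S(u)|=L^{\frac1{\beta+1}}\Big(\frac{8(\beta+2)\,\Gamma_\infty(\rho)\ln\rho}{\pi\beta^2\rho}\Big)^{\frac\beta{2\beta+2}}.\tag{5.4}$$

*Theorem 3:* As $\rho\to\infty$,
$$\max\Big(\sup S_0,\int S_0\Big)\le\liminf\Gamma_\infty(\rho)\le\limsup\Gamma_\infty(\rho)\le\inf_{\Lambda\text{ unimodular}}\ \sup_u\,(S_0)_\Lambda(u).$$
The upper bound requires only one look.

*Proof:* See Appendix B.

The bounds coincide if the support of $S_0$ packs along a unimodular lattice, or if some $(S_0)_\Lambda$ is constant. Their ratio tends to one along the dilates $S_0(\cdot/t)$ as $t\to\infty$. Thus the peak of the envelope sets the noise level for small targets, and its total cross section does so for widely spread ones.

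## VI. The Integer Condition

In this section the Fourier transform is the symplectic one,
$$\hat f(\tau',\nu')=\int f(\tau,\nu)\,e^{2\pi i(\tau\nu'-\nu\tau')}\,d\tau\,d\nu .$$
Siebert's identity states that $|\langle s,s_u\rangle|^2$ is its own transform for every $s\in L^2(\mathbb R)$ [21, Ch. 10].

*Proposition 2:* If $U$ is bounded and open and $c(U)=1$, there is a translation-bounded positive measure $\mu$ such that
$$\mu(\{0\})>0,\qquad\operatorname{supp}\mu\subset\{0\}\cup\{\hat1_U=0\},\qquad\mu*1_U\text{ is constant a.e.}$$

*Proof:* See Appendix C.

This is a multiple version of the weak tiling condition of Lev and Matolcsi [13]. Because of Siebert's identity, the measure that tiles is itself confined to the origin and the zeros of $\hat1_U$.

*Theorem 4:* In the setting of Section V-A, the following hold.

a) If $U$ is a rectangle with sides parallel to the axes and either $A\le1$ or $A$ is an integer, then $\Gamma_-=\Gamma_+=\max(1,A)$. For every other such rectangle,
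$$A<\Gamma_-\le\Gamma_+\le A+\frac3{8A}.$$

b) If $U$ is convex, $A\ge1$, and $\partial U$ contains an open arc with no line segment, then $\Gamma_->A$.

*Proof:* a) Translating $U$ does not change the problem, so let $U=(0,a_1)\times(0,a_2)$. Take $\Lambda=a_2^{-1}\mathbb Z\times a_2\mathbb Z$. This is a packing if $A\le1$ and a multiple tiling if $A$ is an integer, and the corollary applies.

Otherwise, let $\theta$ be the fractional part of $A>1$. On a fundamental cell, $m_\Lambda$ equals $\lceil A\rceil$ on a fraction $\theta$ and $\lfloor A\rfloor$ elsewhere. Hence
$$A\langle m_\Lambda\rangle_U=A^2+\theta(1-\theta)\le A^2+\tfrac14,$$
$$A\langle m_\Lambda^2\rangle_U=A^3+\theta(1-\theta)(3A+1-2\theta)\le A^3+A .$$
The upper bound follows from (5.3).

For the strict lower bound it suffices to show that $c(U)<1$. Suppose that $c(U)=1$, and take $\mu$ from Proposition 2. Applying $\partial_\tau\partial_\nu$ to the constant $\mu*1_U$ gives
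$$\mu*\big(\delta_0-\delta_{(a_1,0)}-\delta_{(0,a_2)}+\delta_{(a_1,a_2)}\big)=0 .$$
Evaluation on $\{0\}$ shows that $\mu$ has an atom at $(-a_1,0)$ or at $(0,-a_2)$. One of these points is therefore a zero of $\hat1_U$. The zeros are the points with $a_2\tau'\in\mathbb Z\setminus\{0\}$ or $a_1\nu'\in\mathbb Z\setminus\{0\}$. Thus $a_1a_2$ is an integer, a contradiction.

b) Let $\mathcal C$ be the arc. We claim that $\mathcal C\cap(\partial U+y)$ has zero length for $y\neq0$. Otherwise the two curves have a common tangent at some common point $u$. If $U$ and $U+y$ lie on the same side of the tangent, then the segment from $u$ to $u-y$ lies in $\partial U$, which is impossible. If they lie on opposite sides, their closures meet only at $u$. The claim follows.

If $c(U)=1$, then $\mu*\nabla1_U=0$. By the claim, the restriction of this vector measure to $\mathcal C$ equals that of $\mu(\{0\})\nabla1_U$, which is nonzero. Hence $c(U)<1$. □

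Part b) covers the half-ellipse that supports the scattering function of a rotating sphere.

## VII. Conclusion

For the integrated error of diffuse radar imaging at high energy, the waveform design problem has an exact solution when the target region packs or multiply tiles along a unimodular lattice. Staggered lattice trains and matched filters are then optimal among all waveforms and receivers. Among overspread rectangles, the universal limit is reached precisely at integer areas.

The exact value of $\Gamma_\pm$ at noninteger spread remains open, and so does the equality $\Gamma_-=\Gamma_+$ there. The proof of strict loss uses compactness and gives no numerical gap. Feedback within a single correlated echo is not covered by the converse.

## Appendix

### A. Proof of Theorem 2

The first inequality in (5.3) is (3.4).

*Lower bound.* Fix a small $\eta>0$. Choose $\delta$ so that $F_\delta(s)\le(c(U)+\eta)\|s\|^2$ for all $s$. Let $U_0\subset U$ be a union of closed grid squares of side $d\le\delta/\sqrt2$, with $|U_0|\ge(1-\eta)A$. Let $0\le\chi\le1$ be smooth, supported in the interiors of the squares, and equal to one on a fraction $1-\eta$ of each. Put
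$$j=\frac{\rho\,(c(U)+\eta)}{4\sigma(1-2\eta)|U_0|},\qquad V=\frac{|U_0|}j,$$
and take $\Omega$ from (5.1). Then $\Omega^2\asymp\rho^{1/(q+1)}$.

On each square, take the orthonormal sines and cosines with frequencies $\xi\in d^{-1}\mathbb Z^2$ satisfying $\eta\Omega\le|\xi|<\Omega$. List all of them as $e_k$, and set $\ell_k=\ell(\xi_k/\Omega)$. Consider the random function
$$S=(1-\eta)\sigma1_U+\chi\sum_k\theta_ke_k .$$
The $\theta_k$ are independent and centered, with variances $v_k=(1-\eta)\ell_k/(j(1-\ell_k))$. Their densities are rescalings of one smooth, compactly supported approximation to the Gaussian, chosen so that $\theta_k$ has Fisher information at most $(1+\eta)/v_k$.

We check that $S\in\Sigma_q$ with high probability. There are $O(\Omega^2)$ coefficients, each $O(\rho^{-1/2})$. Since $q\ge2$, the perturbation tends to zero uniformly, so $(1-2\eta)\sigma\le S\le\sigma$ on $U$. Leibniz's rule gives
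$$\Big(\int_U|\nabla^qS|^2\Big)^{1/2}\le\Big(\sum_k|2\pi\xi_k|^{2q}\theta_k^2\Big)^{1/2}+O(\Omega^{-1}).$$
By (5.1), the last sum has mean at most $(1-\eta+o(1))L^2$, and its terms are $O(\Omega^{-2})$. Hoeffding's inequality shows that $S\notin\Sigma_q$ has probability at most $e^{-c\Omega^2}$. Estimates may be clipped to $[0,\sigma]$, so this event contributes negligibly to the Bayes risk.

Let $\mathcal I_k$ be the expected information of the design in the direction $\chi e_k$. The kernel $\sum_k\ell_k^2e_k(u)e_k(v)$ vanishes unless $u$ and $v$ lie in the same square, and its modulus is at most $|U_0|^{-1}\sum_k\ell_k^2$. By monotonicity, $S$ may be replaced in (2.2) by $\sigma'1_U$, where $\sigma'=(1-2\eta)\sigma$. A look with waveform $s$ therefore contributes at most
$$\frac{\sum_k\ell_k^2}{|U_0|}\cdot\frac{F_\delta(\sqrt{\sigma'}\,s)}{4\sigma'^2}\le\frac{\|s\|^2}\rho\,j\sum_k\ell_k^2$$
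to $\sum_k\ell_k^2\mathcal I_k$. This holds for every $s$. Hence $\sum_k\ell_k^2\mathcal I_k\le j\sum_k\ell_k^2$, for adaptive designs as well.

The derivative of $\int Se_k$ with respect to $\theta_k$ is $\int\chi e_k^2\ge1-2\eta$. The van Trees inequality [7] bounds the Bayes risk for this coefficient below by the squared derivative, divided by the sum of the expected information and the prior information. By the Bessel and Cauchy–Schwarz inequalities, the total Bayes risk is at least
$$\sum_k\frac{(1-2\eta)^2}{\mathcal I_k+(1+\eta)/v_k}\ge\frac{(1-O(\eta))\big(\sum_k\ell_k\big)^2}{j\sum_k[\ell_k^2+\ell_k(1-\ell_k)]}=(1-O(\eta))\frac{\sum_k\ell_k}j .$$
The last expression is $(1-O(\eta)-o(1))\mathcal P(V)$. Letting $\eta\to0$ gives $\Gamma_-\ge A/c(U)$.

*Upper bound.* Interior Sobolev estimates bound $\Sigma_q$ in $H^q$ on compact subsets of $U$. With the uniform bound $\sigma$, this makes $\Sigma_q$ precompact in $L^1$. Apply Proposition 1 with $S_0=\sigma1_U$ and $1/x=\sigma\langle m_\Lambda^2\rangle_U^{1/2}$. As $\eta\to0$, we have $m^\eta\to\sigma m_\Lambda$ boundedly and almost everywhere. The integral over $U$ of the bracket in (4.2) thus tends to $\rho V$, where now
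$$V=\frac{2\sigma A}\rho\Big(\langle m_\Lambda\rangle_U+\langle m_\Lambda^2\rangle_U^{1/2}\Big).$$
Take $h=1/\Omega$ with $\Omega$ from (5.1).

Choose a real $\phi\in C_c^\infty$ with
$$\int\phi^2\le(1+\eta)\int\ell^2,\qquad|1-\hat\phi(\xi)|\le|\xi|^q\min(1+\eta,\,C|\xi|).$$
To construct it, start from a smooth, even, compactly supported function that lies between $\ell$ and one, equals one near the origin, and is close to $\ell$ in $L^2$. Cut off its inverse transform far out, and restore the moments up to order $q$ by a small correction.

Fix a compact $U_0\subset U$ and a cutoff $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $U_0$. For small $h$, the bias on $U_0$ can be computed from $\chi S$. We have $\nabla^q(\chi S)=\chi\nabla^qS+g$, with $g$ uniformly bounded in $H^1$. By Plancherel's theorem and (4.1), the bias has $L^2(U_0)$ norm at most
$$(h/2\pi)^q\big[(1+\eta)L+O(h)\big]+O(\rho^{-1/2}).$$
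The last term includes the effect of $k$ and is $o(h^q)$. Up to a factor that tends to one as $\rho\to\infty$ and then $\eta\to0$, the risk is at most
$$(2\pi\Omega)^{-2q}L^2+V\Omega^2\!\int\ell^2=\mathcal P(V).\qquad\square$$

### B. Proof of Theorem 3

Let $\psi(u)=(1-|u|^\beta)_+$, so that $c_\beta:=\int\psi^2=\pi\beta^2/((\beta+1)(\beta+2))$. Given $\Gamma>0$, define $h$ and $a=Lh^\beta$ by
$$\frac{\rho\,a^2h^2c_\beta}{4\Gamma}=2\ln h^{-2}.\tag{A.1}$$
Then $a$ is asymptotic to the right side of (5.4), with $\Gamma$ in place of $\Gamma_\infty(\rho)$.

*Upper bound.* Let $\Gamma>\sup(S_0)_\Lambda$. Apply Proposition 1 with $x=1/\Gamma$, $\phi=\psi/\int\psi$, and $\eta$ small enough that the bracket in (4.2) is at most $4\Gamma$. Compute $\hat S$ on a grid of spacing $\eta h$ in $B_R$, and extend it to $B_R$ by nearest neighbors. The extension costs $O(\eta^\beta a)$.

The bias is at most $a(1-c_\beta/\int\psi)+o(a)$. The centered estimate $X$ at a grid point satisfies
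$$\ln Ee^{tX}\le\frac{t^2\operatorname{Var}X}{2(1-|t|\max|a_i|)}.$$
Since $\rho h^2/\ln\rho\to\infty$, the expected maximum of $|X|$ over the grid is at most
$$(1+o(1))\Big(\frac{4\Gamma\int\phi^2}{\rho h^2}\cdot2\ln h^{-2}\Big)^{1/2}=(1+o(1))\frac{a\,c_\beta}{\int\psi}.$$
The total is $(1+O(\eta^\beta)+o(1))a$.

*Lower bound.* Let $\Gamma=\max(\sup S_0,\int S_0)$ and $S_b=(1-\eta)S_0$. Treat the looks together by taking direct sums of their operators. Put $\psi_y=a'\psi((\cdot-y)/h)$, where $a'=(1-C_1\eta)a$ and $C_1$ is a sufficiently large absolute constant. We claim that
$$\mathcal I_{S_b}(\psi_y)\le2(1-\eta)\ln h^{-2}\tag{A.2}$$
for a set of centers $y$ that has measure bounded below and lies in a fixed compact subset of $\{S_0>0\}$.

If $\Gamma=\sup S_0$, take $y$ near a maximum of $S_0$. Schur's test and (3.1) give $\mathcal I_{S_b}(\psi_y)\le(1+O(\eta))\rho\int\psi_y^2/(4\Gamma)$, and (A.1) applies.

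If $\Gamma=\int S_0$, take a compact $U_0\subset\{S_0>0\}$ carrying a fraction $1-\eta$ of the mass. For $y\in U_0$ and $|u-y|\le h$ we have $S_b(y)\le(1+o(1))S_b(u)$. Thus (3.2), with $\delta=2h$, gives
$$\int_{U_0}S_b(y)\,\mathcal I_{S_b}(\psi_y)\,dy\le(1+o(1))\frac\rho4\int\psi_0^2 .$$
The claim follows from Markov's inequality.

Select at least $ch^{-2}$ centers $y_i$ that satisfy (A.2) and are separated by $(2+2^{1/\beta})h$. Let $\mathcal I_{ij}$ be the information matrix of the bumps $\psi_{y_i}$ at $S_b$. Its entries are nonnegative, and by (3.1) its row sums are $O(\ln\rho)$. Each row therefore has $O(\ln^2\rho)$ entries above $1/\ln\rho$. A greedy selection leaves $h^{-2+o(1)}$ centers with $\mathcal I_{ij}\le1/\ln\rho$ for $i\ne j$.

For signs $\omega_i=\pm1$, put $S_\omega=S_b+\sum\omega_i\psi_{y_i}$. By the separation, the sum has Hölder constant at most $(1-\eta)L$. At short distances the increments of the Lipschitz function $S_b$ fit within the remaining allowance $\eta L$. At distances bounded below, the increments of the bumps do so, since $a\to0$. Hence $S_\omega\in\Sigma^\beta$ for large $\rho$.

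Fix $\omega$, and let $Z_i$ be the log-likelihood ratio for reversing the $i$th sign. Put $H_i=-2\omega_iK_\omega^{-1/2}T_{\psi_{y_i}}K_\omega^{-1/2}$. Since $|S_\omega-S_b|\le CaS_b$, we have $\|H_i\|=O(a)$ and $\operatorname{tr}H_iH_j=4\omega_i\omega_j\mathcal I_{ij}+o(1)$. Expanding the Gaussian determinant formula gives, for $|t|,|t'|\le1$,
$$\ln E_\omega e^{tZ_i+t'Z_j}=\tfrac12\operatorname{tr}\big[(tH_i+t'H_j)^2-tH_i^2-t'H_j^2\big]+O(a\ln\rho).\tag{A.3}$$
In particular, $\sum_iEe^{Z_i/2}\sim\sum_ie^{-\mathcal I_{ii}/2}\ge h^{-2\eta+o(1)}$. Also $Ee^{(Z_i+Z_j)/2}\sim Ee^{Z_i/2}\,Ee^{Z_j/2}$, uniformly for $i\ne j$.

Let $\Theta=\ln^{2/3}\rho$ and $W=\sum_ie^{Z_i/2}1\{|Z_i|\le\Theta\}$. Chernoff's bound and (A.3), at $t=\frac12\pm\ln^{-1/2}\rho$ and $t'=0$, show that the truncation changes each mean by a factor $1-o(1)$. Therefore
$$EW^2\le(1+o(1))(EW)^2+e^{\Theta/2}EW,$$
and $W/EW\to1$ in probability. It follows that $\sum_ie^{Z_i}\ge e^{-\Theta/2}W\to\infty$ in probability, uniformly in $\omega$ and in the design.

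Under the uniform prior on signs, the posterior probability $p(\omega|r)$ of the true vector thus tends to zero. For any decision rule $\hat\omega$,
$$\Pr(\hat\omega=\omega)\le\Big(E\sum_{\omega'}p(\omega'|r)^2\Big)^{1/2}=\big(E\,p(\omega|r)\big)^{1/2}\to0 .$$
An estimate with uniform error below $a'$ would recover all the signs. The risk is therefore at least $(1-o(1))a'$. Let $\eta\to0$. □

### C. Proof of Proposition 2

Write $T=T_{1_U}=G_sG_s^*$, where $G_sf=\int_Uf(u)s_u\,du$. For an operator $X$, write $X^y=\pi(y)X\pi(y)^*$.

*Step 1: Truncation of a waveform.* A Hilbert–Schmidt operator $G:L^2(U)\to L^2(\mathbb R)$ has columns $G(u)\in L^2(\mathbb R)$. Define
$$s[G]=A^{-1}\int_U\pi(u)^*G(u)\,du .$$
Then $s[G_s]=s$ and $A\|s[G]\|^2\le\|G\|_2^2$. Since $\pi(u')\pi(u)^*$ equals $\pi(u'-u)$ up to a phase,
$$G_{s[G]}=A^{-1}\int_{U-U}\pi(y)\,G\,V_y\,dy ,$$
where each $V_y$ is a contraction composed of a translation, a restriction, and a phase. Thus $G\mapsto G_{s[G]}$ has norm at most $C_0=|U-U|/A$, in both the trace norm and the operator norm.

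Let $\|s\|^2=\rho$. For $c>0$, split $G_s=G'+G''$, where $G'$ retains the singular values not exceeding $\sqrt c$. Put $s^{(c)}=s[G']$ and $e(c)=\operatorname{tr}(T1_{T>c})$. Then
$$\|G_{s^{(c)}}\|^2\le C_0^2c,\qquad\|s^{(c)}\|^2\le\rho-\frac{e(c)}A,\qquad\|s-s^{(c)}\|^2\le\frac{e(c)}A.\tag{A.4}$$

The kernel of $\Phi(G_s)=I-(I+G_s^*G_s)^{-1}$ has squared modulus $\kappa_{1_U}$. The resolvent identity and the bound $\|G(I+G^*G)^{-1}\|\le\frac12$ give
$$\|\Phi(G)-\Phi(\tilde G)\|_2^2\le\|\Phi(G)-\Phi(\tilde G)\|_1\le\|G-\tilde G\|_1 .$$
Since $\|G''\|_1\le A\rho/\sqrt c$, it follows that
$$\Big|\sqrt{F_\delta(s)}-\sqrt{F_\delta(s^{(c)})}\Big|\le Cc^{-1/4}\sqrt\rho.\tag{A.5}$$

*Step 2: An extremal sequence.* Since $c(U)=1$, there is a sequence of pairs $(\delta,s)$ with $\delta\to0$ and $F_\delta(s)/\rho\to1$. All limits below are along this sequence. Put $t=1/\delta$. By (3.2), (A.4), and (A.5), replacing $s$ by $s^{(c)}$ with $c=t^{1/4}$ gives another such sequence. We may therefore assume that $\|T\|\le Ct^{1/4}$.

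For fixed $c$, (3.2) gives $F_\delta(s^{(c)})\le(1+o(1))\|s^{(c)}\|^2$. Together with (A.4) and (A.5), this yields
$$e(c)\le(Cc^{-1/4}+o(1))\rho.\tag{A.6}$$
Let $D=T_{p_t}$, which has trace $\rho$, and let $Y=4T(I+T)^{-2}$. Since $p_t\le p_t^*$ and $\int p_t^*\to1$, near equality in (3.3) forces
$$\operatorname{tr}D(I-Y)=o(\rho).\tag{A.7}$$

The operator $D$ is almost invariant under bounded shifts. Indeed, $D^y-D=T_f$ with $f=p_t(\cdot-y)-p_t$. Take a grid of squares small enough to fit in $U$. The sum over the grid of the suprema of $|f|$ is $O(t^{-1/2})$. Hence $\|D^y-D\|=O(t^{-1/4})$ and $\|D^y-D\|_1=o(\rho)$. By the resolvent identity, $P=D(I+D)^{-1}$ satisfies
$$\|P^y-P\|=o(1),\qquad\|P^y-P\|_1=o(\rho),\tag{A.8}$$
uniformly for bounded $y$.

*Step 3: The operator $P$ is not negligible.* We have $\operatorname{tr}Y\le4A\rho$ and $\operatorname{tr}DY=(1-o(1))\rho$. With $a_0=1/(8A)$, this gives
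$$\operatorname{tr}(D1_{D>a_0})\ge(\tfrac12-o(1))\rho .$$
In trace norm, $D$ is within $o(\rho)$ of $A^{-1}\int p_t(y)T^y\,dy$. The map $X\mapsto\operatorname{tr}(X-c)_+$ is convex, unitarily invariant, and Lipschitz in that norm. By (A.6), a large fixed $c$ therefore gives $\operatorname{tr}(D-c)_+\le\rho/4$ eventually. So $D$ has at least $(\frac14-o(1))\rho/c$ eigenvalues above $a_0$. Also $\operatorname{tr}P^4\le\operatorname{tr}D=\rho$. Along a subsequence,
$$\rho^{-1}\operatorname{tr}P^4\to c_*>0.\tag{A.9}$$

*Step 4: A waveform with almost invariant covariance.* For $\epsilon>0$, $c\ge1$, and $x\ge0$,
$$|x-1|\le\epsilon+\frac{(1+c)^2}\epsilon\Big(\frac{x-1}{x+1}\Big)^2+x1_{x>c}.$$
Note that $I-Y=(T-I)^2(T+I)^{-2}$, $P^2\le D$, and $P^2\le I$. By (A.7),
$$\|PTP-P^2\|_1\le\operatorname{tr}(P^2|T-I|)\le\epsilon\rho+o(\rho)+e(c).$$
By (A.6), the left side is $o(\rho)$.

Put $\tilde s=Ps$. From (A.8) we get $\|G_{\tilde s}-PG_s\|_2=o(\sqrt\rho)$. The operator $\tilde T=G_{\tilde s}G_{\tilde s}^*$ thus satisfies $\|\tilde T-P^2\|_1=o(\rho)$. Since $P^2\le I$,
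$$\operatorname{tr}(\tilde T1_{\tilde T>2})\le2\operatorname{tr}(\tilde T-1)_+=o(\rho).$$
Let $s^\flat=\tilde s^{(2)}$ and $T^\flat=G_{s^\flat}G_{s^\flat}^*$. By (A.4), $\|T^\flat\|\le2C_0^2$ and $\|T^\flat-P^2\|_1=o(\rho)$. With (A.8) and (A.9), we conclude that
$$\rho^{-1}\operatorname{tr}\big(T^\flat(T^\flat)^y\big)\to c_*\qquad\text{for every }y.\tag{A.10}$$

*Step 5: The limit measure.* Consider the even positive measures $\rho^{-1}|\langle s^\flat,s^\flat_v\rangle|^2dv$. They assign to $U+y$ the mass $\rho^{-1}\langle(T^\flat)^ys^\flat,s^\flat\rangle\le2C_0^2$, so they are uniformly translation bounded. A subsequence converges, vaguely and as tempered distributions, to a positive measure $\mu$. Siebert's identity gives $\hat\mu=\mu$.

The left side of (A.10) is the convolution of these measures with the continuous, compactly supported function $1_U*1_{-U}$, evaluated at $y$. Hence $\mu*1_U*1_{-U}=c_*$. Taking transforms,
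$$|\hat1_U|^2\mu=c_*\delta_0 .$$
Thus $\mu(\{0\})=c_*/A^2>0$, and away from the origin $\mu$ is carried by the zeros of $\hat1_U$. Consequently $\hat1_U\,\hat\mu=(c_*/A)\delta_0$, which says that $\mu*1_U$ is constant. □
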